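\documentclass[12pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\real}{Re}

\title[Synchronization from a Weighted Error]{Synchronization from a Weighted Error: A Short Proof for Interior Nudging of the 2D Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

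\begin{document}

\begin{abstract}
Fang and Pakzad showed that nudging can recover a two-dimensional no-slip Navier--Stokes flow from interior observations, provided that the nudging is strong enough, the data are fine enough, and the unobserved boundary layer is thin enough. We give a short proof of their theorem. The squared error, multiplied by an exponential of the kinetic energy of the true flow, satisfies a linear differential inequality with a constant coefficient. No absorbing ball, time-averaged enstrophy bound, or uniform Gr\"onwall lemma is needed. The error bound is explicit, holds from the initial time, and lowers the sufficient nudging strength by a factor of sixteen. The proof covers both the approximation hypothesis stated in their theorem and the local hypothesis used in their proof. In the local case, the unobserved set has to be a thin layer along the boundary. A separate example, with a steady or time-periodic force, shows that this requirement cannot simply be omitted.
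\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Data assimilation compensates for an unknown initial state by feeding measurements into a model as it runs. Measurements rarely cover the whole flow, so one wants to know which regions can be left unobserved. Fang and Pakzad \cite{FP26} showed that, for a planar viscous flow, a thin layer along the wall is such a region. The purpose of this paper is to prove their theorem with fewer tools.

Let $\Omega\subset\R^2$ be a bounded domain with $C^2$ boundary. The true velocity $\bfu$ solves the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
\partial_t\bfu+\bfu\cdot\nabla\bfu-\nu\Delta\bfu+\nabla p=\bff,\qquad \nabla\cdot\bfu=0,\qquad \bfu|_{\partial\Omega}=0,
\end{equation}
with viscosity $\nu>0$ and force $\bff\in L^\infty(0,\infty;L^2(\Omega))$. Observations at resolution $H$ in a subdomain $\Omega_0\subset\Omega$ are described by an $L^2$-orthogonal projection $I_H$. The assimilated velocity $\bfv$ starts from arbitrary data and solves
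\begin{equation}\label{DA}
\partial_t\bfv+\bfv\cdot\nabla\bfv-\nu\Delta\bfv+\nabla q=\bff+\mu I_H(\bfu-\bfv),\qquad \nabla\cdot\bfv=0,\qquad \bfv|_{\partial\Omega}=0,
\end{equation}
where $\mu>0$. Put $\delta=\sup_{x\in\Omega}\dist(x,\Omega_0)$. Theorem 4.1 of \cite{FP26} asserts that $\|\bfu-\bfv\|_{L^2(\Omega)}\to0$ if $I_H$ has an approximation property with constant $C_1$ and
\begin{equation}\label{FPcond}
4C_1^2\mu H^2\le\nu,\qquad \mu\ge4G^2\nu\lambda_1,\qquad \delta\le\frac{C_1}{C_p}H.
\end{equation}
Here $G$ is the Grashof number, $\lambda_1$ the first Stokes eigenvalue, and $C_p$ the Hardy constant of $\Omega$; see Section~\ref{sec:prelim}.

\subsection*{Results in this paper}
Our proof consists in differentiating the weighted error
\begin{equation}\label{W}
W=\|\bfu-\bfv\|_{L^2(\Omega)}^2\,\exp\Bigl(\frac{\|\bfu\|_{L^2(\Omega)}^2}{2\nu^2}\Bigr).
\end{equation}
The nonlinearity amplifies the first factor at a rate of at most $\|\nabla\bfu\|_{L^2}^2/(2\nu)$. Viscosity reduces the second factor at the same rate, up to a constant due to the force. The two rates cancel, leaving
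\[
W'\le-\bigl(2\mu-\tfrac12G^2\nu\lambda_1\bigr)W .
\]
This gives Theorem~\ref{thm:main}, in which the middle condition of \eqref{FPcond} is relaxed to $\mu>\frac14G^2\nu\lambda_1$.

The approximation property appears in two forms in \cite{FP26}. The statement of the theorem assumes it on all of $\Omega$. The proof uses it only on $\Omega_0$, and treats the rest of $\Omega$ as lying within distance $\delta$ of $\partial\Omega$. Theorem~\ref{thm:main} covers both forms. The layer condition in the second form does not follow from the definition of $\delta$, and Proposition~\ref{prop:counter} shows that without it the conclusion can fail. That example only delimits the hypotheses; the proof of the theorem does not use it.

\subsection{Earlier work on continuous data assimilation}
Nudging with general interpolants was introduced by Azouani, Olson, and Titi \cite{AOT14}, building on the determining modes of Foias and Prodi \cite{FP67}. Biswas, Bradshaw, and Jolly \cite{BBJ21} treated local observations on the torus by means of a spectral inequality and Gevrey regularity. The idea of controlling an unobserved wall layer by Hardy's inequality is taken from \cite{FP26}.

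The no-slip arguments of \cite[Proposition 1]{AOT14} and \cite{FP26} begin with an energy estimate for the error, which we keep. They then wait until $\bfu$ enters an absorbing ball, bound the enstrophy over time windows, choose the window length, and apply a uniform Gr\"onwall lemma. These steps rest on results quoted without proof in \cite[Theorem 2.2 and Proposition 2.3]{FP26}. Here the product rule applied to \eqref{W} replaces all of them.

Paying for error growth with the energy balance is a familiar idea in the ergodic theory of the stochastic NSE. Glatt-Holtz, Mattingly, and Richards \cite[Section 3.1]{GMR17} combine nudging of low Stokes modes with a time-integrated energy bound. Hairer and Mattingly \cite{HM08} use distances weighted by an exponential Lyapunov function. The functional \eqref{W} is an elementary deterministic version of these ideas. Our contribution is its use to shorten the proof of interior synchronization, together with the example in Section~\ref{sec:counter}.

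\subsection*{Organization of this paper}
Section~\ref{sec:prelim} fixes the setting and proves the one interpolation inequality that we need. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:counter} gives the example, and Section~\ref{sec:disc} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\bfV$ for the divergence-free fields in $H_0^1(\Omega)^2$. Let $d(x)=\dist(x,\partial\Omega)$. The numbers $\lambda_1$ and $C_p$ in \eqref{FPcond} are, by definition, the constants in the Poincar\'e and Hardy inequalities (for the latter, see \cite[p.~313]{Brezis}):
\begin{equation}\label{constants}
\lambda_1\|\phi\|^2\le\|\nabla\phi\|^2,\qquad \|\phi/d\|\le C_p\|\nabla\phi\|\qquad(\phi\in\bfV).
\end{equation}
The Grashof number is $G=(\nu^2\lambda_1)^{-1}\operatorname{ess\,sup}_{t>0}\|\bff(t)\|$.

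We use Ladyzhenskaya's inequality in the form
\begin{equation}\label{Lady}
\|\phi\|_{L^4(\Omega)}^4\le\tfrac12\|\phi\|^2\|\nabla\phi\|^2\qquad(\phi\in H_0^1(\Omega)^2).
\end{equation}
Here is the classical proof. For a test field $\phi$, integration from both ends of a coordinate line gives $|\phi(x)|^2\le\int_\R|\phi||\partial_i\phi|\,dx_i$ for $i=1,2$. Multiply the two bounds and integrate over $\R^2$ to get $\|\phi\|_{L^4}^4\le\|\phi\|^2\|\partial_1\phi\|\|\partial_2\phi\|$. This implies \eqref{Lady} by density.

Solutions are understood in the usual class: they belong to $L^2(0,T;\bfV)$ and have time derivative in $L^2(0,T;\bfV')$, for every $T$. This includes weak and strong solutions. For $\phi$ in this class, $\|\phi\|^2$ is locally absolutely continuous with derivative $2\langle\partial_t\phi,\phi\rangle$ \cite[Chapter III, Lemma 1.2]{Temam}.

As in \cite{FP26}, $I_H$ is an orthogonal projection in $L^2(\Omega)^2$. Following it by the Leray projection would change only the pressure in \eqref{DA}. The two forms of the approximation hypothesis are as follows.
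\begin{itemize}
\item[(A)] For all $\phi\in\bfV$, we have $\|\phi-I_H\phi\|\le C_1H\|\nabla\phi\|$.
\item[(B)] For all $\phi\in\bfV$, the field $I_H\phi$ vanishes outside $\Omega_0$ and
$\|\phi-I_H\phi\|_{L^2(\Omega_0)}\le C_1H\|\nabla\phi\|$. Moreover, the unobserved set is a layer:
\begin{equation}\label{layer}
d\le\delta\quad\text{a.e. in }\Omega\setminus\Omega_0 .
\end{equation}
\end{itemize}
Hypothesis (A) is inequality (1.4) of \cite{FP26}, to which their theorem refers, required here only on $\bfV$. Hypothesis (B) is the setting of their proof.

\section{Rigorous Analysis; the Weighted Error}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded $C^2$ domain, let $\Omega_0\subset\Omega$ be a subdomain, and let the orthogonal projection $I_H$ satisfy \textup{(A)} or \textup{(B)}. Suppose that
\[
4C_1^2\mu H^2\le\nu,\qquad \gamma:=\mu-\tfrac14G^2\nu\lambda_1>0,\qquad \delta\le\frac{C_1}{C_p}H .
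\]
Then any solutions $\bfu$ of \eqref{NSE} and $\bfv$ of \eqref{DA} satisfy, for all $t\ge0$,
\begin{equation}\label{decay}
\|\bfu(t)-\bfv(t)\|\le\|\bfu(0)-\bfv(0)\|\,\exp\Bigl(\frac{\|\bfu(0)\|^2}{4\nu^2}-\gamma t\Bigr).
\end{equation}
In particular, $\|\bfu-\bfv\|\to0$ exponentially under the conditions \eqref{FPcond}.
\end{thm}

\begin{re}
Condition \eqref{layer} is automatic if $\Omega_0=\{d>r\}$, since then $\delta\ge r$. It is also automatic if $\Omega_0$ is convex. Indeed, a point $x\in\Omega\setminus\Omega_0$ can then be moved any distance $r<d(x)$ away from a line separating it from $\Omega_0$. The new point is in $\Omega$ and at distance at least $r$ from $\Omega_0$.
\end{re}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bfe=\bfu-\bfv$. Under either hypothesis,
\begin{equation}\label{unseen}
\|\bfe-I_H\bfe\|^2\le\bigl(C_1^2H^2+C_p^2\delta^2\bigr)\|\nabla\bfe\|^2\le\frac{\nu}{2\mu}\|\nabla\bfe\|^2 .
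\end{equation}
Under (A) the first inequality is immediate. Under (B) it follows from \eqref{constants}, because $|\bfe-I_H\bfe|=|\bfe|\le\delta|\bfe|/d$ outside $\Omega_0$.

Test the difference of \eqref{NSE} and \eqref{DA} with $\bfe$. We have $(\bfv\cdot\nabla\bfe,\bfe)=0$ and $(I_H\bfe,\bfe)=\|\bfe\|^2-\|\bfe-I_H\bfe\|^2$. Hence \eqref{unseen}, \eqref{Lady}, and $ab-\nu b^2\le a^2/(4\nu)$ give
\begin{align*}
\frac{d}{dt}\|\bfe\|^2+2\mu\|\bfe\|^2
&=-2(\bfe\cdot\nabla\bfu,\bfe)-2\nu\|\nabla\bfe\|^2+2\mu\|\bfe-I_H\bfe\|^2\\
&\le\sqrt2\,\|\nabla\bfu\|\|\bfe\|\|\nabla\bfe\|-\nu\|\nabla\bfe\|^2
\le\frac{\|\nabla\bfu\|^2}{2\nu}\|\bfe\|^2 .
\end{align*}
Testing \eqref{NSE} with $\bfu$ and using Poincar\'e's inequality gives
\[
\frac{d}{dt}\|\bfu\|^2+\nu\|\nabla\bfu\|^2=2(\bff,\bfu)-\nu\|\nabla\bfu\|^2\le\frac{\|\bff\|^2}{\nu\lambda_1}\le G^2\nu^3\lambda_1 .
\]
By the product rule, $W=\|\bfe\|^2\exp\bigl(\|\bfu\|^2/(2\nu^2)\bigr)$ therefore satisfies
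\[
W'\le\Bigl(-2\mu+\frac{\|\nabla\bfu\|^2}{2\nu}+\frac{G^2\nu\lambda_1}{2}-\frac{\|\nabla\bfu\|^2}{2\nu}\Bigr)W=-2\gamma W
\]
almost everywhere. Thus $\|\bfe(t)\|^2\le W(t)\le W(0)\exp(-2\gamma t)$, which is \eqref{decay}.
\end{proof}

\begin{re}
Condition \eqref{layer} entered only through the bound $\|\bfe\|_{L^2(\Omega\setminus\Omega_0)}\le C_p\delta\|\nabla\bfe\|$. The proof in \cite{FP26} needs the same bound, so our argument applies to every configuration to which that proof applies.
\end{re}

\section{An Example: Failure Without the Layer Condition}\label{sec:counter}

The number $\delta$ measures distance to $\Omega_0$, whereas Hardy's inequality involves distance to $\partial\Omega$. If $\Omega_0$ is a star of many thin spokes, then $\delta$ is small although almost nothing is observed. We show that synchronization can then fail, so \eqref{layer} cannot be deleted from (B).

\begin{prop}\label{prop:counter}
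There exist a disc $\Omega$, a subdomain $\Omega_0$, numbers $\nu,\mu,H>0$, a steady or time-periodic force $\bff\in L^\infty(0,\infty;L^2(\Omega))$, and a finite-rank orthogonal projection $I_H$ with the following properties. All fields in the range of $I_H$ vanish outside $\Omega_0$,
\begin{equation}\label{localapprox}
\|\phi-I_H\phi\|_{L^2(\Omega_0)}\le H\|\nabla\phi\|_{L^2(\Omega_0)}\qquad(\phi\in H^1(\Omega)^2),
\end{equation}
and \eqref{FPcond} holds with $C_1=1$. Nevertheless, \eqref{NSE} and \eqref{DA} have strong solutions with $\|\bfu-\bfv\|\not\to0$.
\end{prop}

The construction starts from Vishik's unstable vortex. Kostianko, Ilyin, Stone, and Zelik \cite{KISZ25} have already used this vortex to produce instabilities of the planar NSE. We quote it in the form given in \cite[Section 2.2, Theorem 2.1 and Proposition 2.2]{ABC22}. Function spaces in the spectral arguments are complex, and $\Pi=\{z:\real z>0\}$. For $m\ge2$, let $L^2_m$ consist of the functions in $L^2(\R^2)$ invariant under rotation by $2\pi/m$. For $\omega\in L_m^2$, let $\mathrm{BS}[\omega]$ be the divergence-free field with curl $\omega$ that has gradient in $L^2$ and is equivariant under this rotation.

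\begin{thm}[Vishik; Albritton, Bru\'e, and Colombo]\label{thm:Vishik}
There exist $m\ge2$ and a smooth, compactly supported field $\bfU=\zeta(|x|)x^\perp$ such that $K\omega=\mathrm{BS}[\omega]\cdot\nabla\curl\bfU$ defines a compact operator on $L^2_m$, and $-\bfU\cdot\nabla-K$ has an eigenvalue in $\Pi$ on $L_m^2$.
\end{thm}

We transfer this eigenvalue to our setting by a standard perturbation argument.

\begin{lem}\label{lem:persist}
Let $X,Y$ be Hilbert spaces, and let compact operators $K_n:X\to Y$ converge in norm to $K$. Let $S_n(z),S(z):Y\to X$ be holomorphic on $\Pi$ and locally bounded uniformly in $n$. Suppose that $S_n(z)\to S(z)$ strongly for each $z$, and that $S(z)\to0$ strongly as $z\to+\infty$ along the real axis. If $1+S(z_0)K$ is not injective for some $z_0\in\Pi$, then for every large $n$ there is $z_n\in\Pi$ such that $1+S_n(z_n)K_n$ is not injective.
\end{lem}

\begin{proof}
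By compactness, $S_n(z)K_n\to S(z)K$ in norm, and Cauchy's estimates make the convergence locally uniform. Also $\|S(z)K\|<1$ for large real $z$. By the analytic Fredholm theorem, $1+S(z)K$ is invertible on the boundary of a small closed disc in $\Pi$ centered at $z_0$. Suppose that, for infinitely many $n$, $1+S_n(z)K_n$ is injective, hence invertible, throughout this disc. The maximum principle then bounds the inverses at $z_0$ uniformly. So $1+S(z_0)K$ is invertible, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Write $L\bfw=\bfU\cdot\nabla\bfw+\bfw\cdot\nabla\bfU$.

\emph{Step 1: adding viscosity.} On $L^2_m$, the resolvents $(z+\bfU\cdot\nabla-\nu\Delta)^{-1}$, $\nu\ge0$, have norm at most $1/\real z$. As $\nu\to0$ they converge strongly to the resolvent for $\nu=0$, since the test functions in $L^2_m$ form a core for $\bfU\cdot\nabla$. Theorem~\ref{thm:Vishik} and Lemma~\ref{lem:persist} provide $\nu>0$, $z\in\Pi$, and $0\ne\omega\in L^2_m$ with
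\[
(z-\nu\Delta)\omega=-\bfU\cdot\nabla\omega-K\omega=-\curl L\bfw,\qquad \bfw=\mathrm{BS}[\omega].
\]
Fix this $\nu$. Since $\bfU$ has compact support, $L\bfw\in L^2$. With $\mathbb P$ the Leray projection on $\R^2$, it follows that
\begin{equation}\label{plane}
\bfw=-(z-\nu\Delta)^{-1}\mathbb PL\bfw\in H^2(\R^2)^2 .
\end{equation}
Indeed, the two sides have gradients in $L^2$ and the same divergence and curl. They therefore differ by a constant vector, which is zero by equivariance.

\emph{Step 2: adding a wall.} Let $X$ be the space of divergence-free fields in $H^1(\R^2)^2$, and let $X_R$ consist of those vanishing outside the disc $B_R$. The union of the $X_R$ is dense in $X$. Since $L\bfw=\nabla\cdot(\bfU\otimes\bfw+\bfw\otimes\bfU)$, Rellich's theorem shows that $L$ is compact from $X$ to its antidual $X'$. Let $S_R(z):X'\to X_R$ be the Lax--Milgram solution operator of the form $z(\bfw,\phi)+\nu(\nabla\bfw,\nabla\phi)$. It is holomorphic on $\Pi$, with norm at most $1/\min(\real z,\nu)$. By C\'ea's lemma it converges strongly, as $R\to\infty$, to the corresponding operator for $X$. Each of these operators tends strongly to zero as $z\to+\infty$, by the energy estimate for $L^2$ data and density. By \eqref{plane} and Lemma~\ref{lem:persist}, we can fix a disc $\Omega=B_R$ containing the support of $\bfU$ such that $1+S_R(z)L$ is not injective for some $z\in\Pi$.

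\emph{Step 3: adding the observations.} Set
\[
G_0=\frac{\nu\|\Delta\bfU\|+\|\bfU\cdot\nabla\bfU\|+1}{\nu^2\lambda_1},\qquad \mu=4G_0^2\nu\lambda_1,\qquad H=\frac12\sqrt{\nu/\mu}.
\]
Choose finitely many closed segments in $\Omega$, issuing from the origin, whose union comes within $H/C_p$ of every point of $\Omega$. Let $\Omega_0$ be the open $\varepsilon$-neighborhood of this union. For small $\varepsilon$ it is a Lipschitz subdomain with $\delta\le H/C_p$. Let $I_H$ project each component onto the Neumann eigenfunctions of $\Omega_0$ with eigenvalue at most $H^{-2}$, extended by zero. Then \eqref{localapprox} holds, and
\[
|(I_H\bfw,\phi)|\le|\Omega_0|^{1/2}\|\bfw\|_{L^4}\|\phi\|_{L^4}.
\]
Hence $\mu I_H\to0$ in norm from $X$ to $X'$ as $\varepsilon\to0$. For $0\le s\le1$, consider the eigenvalue problem
\begin{equation}\label{eig}
z(\bfw,\phi)+\nu(\nabla\bfw,\nabla\phi)+(sL\bfw+\mu I_H\bfw,\phi)=0\quad\text{for all }\phi\in X_R,
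\end{equation}
with $0\ne\bfw\in X_R$. By Lemma~\ref{lem:persist}, we can fix $\varepsilon$ so that there is an eigenvalue in $\Pi$ for $s=1$.

\emph{Step 4: a neutral mode.} By the same lemma, the set of $s$ for which \eqref{eig} has an eigenvalue with $\real z>0$ is open in $[0,1]$. If $\real z\ge0$ and $\|\bfw\|=1$, the choice $\phi=\bfw$ gives $\nu\|\nabla\bfw\|^2\le s\|\nabla\bfU\|_{L^\infty}$, and then a uniform bound on $|z|$. Thus the set of $s$ admitting an eigenvalue with $\real z\ge0$ omits $0$ and, by Rellich's theorem, is closed. Both sets contain $1$, so they differ, because $[0,1]$ is connected. For some $s$, therefore, \eqref{eig} has an eigenvalue $z=i\sigma$ with $\sigma\in\R$.

The eigenfunction $\bfw$ lies in $H^2(\Omega)^2$ by regularity for the Stokes problem. Put $\bfe=\real\bigl(\exp(i\sigma t)\bfw\bigr)$. Multiplying $\bfw$ by a constant, we arrange that $\bfe(0)\ne0$ and that $\|\frac14\bfe\cdot\nabla\bfe-\frac\mu2I_H\bfe\|\le1$ for all $t$.

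\emph{Step 5: two solutions.} We use a device due to Golovkin; see \cite{DM24}. Define
\[
\bfu=s\bfU+\tfrac12\bfe,\qquad \bfv=s\bfU-\tfrac12\bfe,\qquad
\bff=-s\nu\Delta\bfU+s^2\bfU\cdot\nabla\bfU+\tfrac14\bfe\cdot\nabla\bfe-\tfrac\mu2I_H\bfe .
\]
By \eqref{eig}, $\partial_t\bfe-\nu\Delta\bfe+sL\bfe=-\mu I_H\bfe$ up to a gradient. Substitution shows that $\bfu$ solves \eqref{NSE} and $\bfv$ solves \eqref{DA}. Moreover $G\le G_0$, so \eqref{FPcond} holds. The difference $\bfu-\bfv=\bfe$ is nonzero and is steady or periodic in time, so it does not tend to zero.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses two facts about the observations: $I_H$ is an orthogonal projection, and it satisfies \eqref{unseen}. About the true flow it uses only the energy identity. The smoothness of $\partial\Omega$ enters the estimates only through the finiteness of $C_p$.

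The price of starting at $t=0$ is the factor $\exp\bigl(\|\bfu(0)\|^2/(4\nu^2)\bigr)$ in \eqref{decay}, which is large for energetic initial data. It takes the place of the unspecified waiting time in \cite{AOT14,FP26}. We do not claim that this factor or the threshold $\frac14G^2\nu\lambda_1$ is sharp. Proposition~\ref{prop:counter} concerns observation sets of small area. It does not settle the question raised in \cite{FP26} of how thick an unobserved wall layer may be.

\end{document}
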